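# A Sharp Threshold at $d/2$ Colors for Glauber Dynamics on Bounded-Degree Subgraphs of Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be $G(n,d/n)$ or a random $d$-regular graph, with $d$ large and fixed. We ask how many colors Glauber dynamics needs in order to mix rapidly after an adversary deletes edges of $G$. We prove a lower bound of $d/2$. For every sufficiently large $q\le(1/2-\varepsilon)d$, with high probability $G$ has a subgraph of maximum degree at most $2d$ on which Glauber dynamics for proper $q$-colorings is irreducible but takes exponential time to mix. Updating blocks of $o(n)$ vertices does not help.

We also show that this bound is tight. For $q\ge(1/2+\varepsilon)d$, with high probability the relaxation time is $O(n)$ on every subgraph of maximum degree $O(d)$. For random regular graphs this covers all subgraphs, with half the number of colors required for tree uniqueness. The proof uses a Bochner inequality whose curvature is positive only on typical colorings. The second-order term of the Bochner identity pays for the remaining colorings.

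## 1 Introduction

Glauber dynamics samples a proper $q$-coloring of a graph by repeatedly giving a random vertex a random color that its neighbors do not use. On graphs of maximum degree $\Delta$, Jerrum [12] proved rapid mixing for $q>2\Delta$, and Mizgerd [17] recently reached $q\ge\Delta+2$. No smaller palette works for all graphs.

On $G(n,d/n)$, the relevant parameter is the average degree. Efthymiou, Hayes, Štefankovič, and Vigoda [6] proved rapid mixing with about $1.764d$ colors. Li and Yang [15] lowered this to $(1+\varepsilon)d$, and Schiller [19] to $d+d^{1/2+\varepsilon}$. These bounds approach the tree uniqueness threshold $q\approx d$. Galanis and Zhang [10] sample with $d/\log d$ colors by a different algorithm, which inserts the edges in random order.

Most of the properties behind such mixing results are inherited by subgraphs. Examples are the scarcity of short cycles, the scarcity of high-degree vertices along paths, and upper bounds on the number of edges between two sets. The argument in [19] has one ingredient of another kind: a lower bound $-O(\sqrt d)$ on the least eigenvalue of the low-degree part of the graph. Deleting edges can push this eigenvalue down to about $-d/2$.

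This raises a resilience question in the sense of Sudakov and Vu [20]. How far can the number of colors be lowered if the mixing guarantee must survive the deletion of edges? We answer this question for subgraphs of maximum degree $O(d)$.

### 1.1 Main result

Write $P_{\mathrm{GD}}$ for the transition matrix of Glauber dynamics, $\tau_{\mathrm{mix}}(\delta)$ for the worst-case mixing time, and $\tau_{\mathrm{mix}}=\tau_{\mathrm{mix}}(1/4)$. All subgraphs are spanning.

**Theorem 1.1 (Main theorem).** *Fix $0<\varepsilon\le1/4$ and $K\ge2$. There are $\kappa>0$ and $d_0$ such that the following holds for every fixed $d\ge d_0$. Let $G$ be $G(n,d/n)$ or a uniformly random $d$-regular graph on $n$ vertices. With probability tending to $1$ as $n\to\infty$:*

1. *For every integer $q$ with $d_0\le q\le(1/2-\varepsilon)d$, there is a subgraph $H\subseteq G$ of maximum degree at most $2d$ on which Glauber dynamics is irreducible and*
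$$\tau_{\mathrm{mix}}\ge \exp(n/d^{13}).$$
*The same bound holds for every chain on the proper colorings of $H$ that preserves the uniform measure and recolors at most $n/d^6$ vertices per step.*

2. *For every integer $q\ge(1/2+\varepsilon)d$ and every subgraph $H\subseteq G$ of maximum degree at most $Kd$, Glauber dynamics on $H$ satisfies*
$$\operatorname{gap}(I-P_{\mathrm{GD}})\ge\frac{\kappa}{n},\qquad \tau_{\mathrm{mix}}(\delta)\le\frac n\kappa\Big(n\log q+\log\frac1\delta\Big).$$

By part 1, an argument that uses only properties inherited by subgraphs cannot improve the color range of [19] beyond $d/2$, whichever blocks of size $o(n)$ it updates. The slowdown is caused by the deletions: on the random regular graph itself, our proof gives the bounds of part 2 for all $q\ge d/5$.

For random regular graphs the degree condition in part 2 is vacuous. For $G(n,d/n)$ it is a real restriction. It can be met by removing an $e^{-\Omega(d)}$ fraction of the edges, but it excludes $H=G$. We do not treat subgraphs that keep vertices of unbounded degree.

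### 1.2 Technical overview

The proof has three ingredients.

1. **Mean-field equations.** Consider a density on colorings whose square root has small Dirichlet energy. Under it, the color marginals approximately solve a system of mean-field equations (Section 4). Above $d/2$ colors, a sharp scalar inequality shows that the uniform solution is the only one, on every subgraph under consideration.

2. **A bottleneck on a cut.** Keep only the edges across a bisection of $G$. Below $d/2$ colors, a counting argument fixes the normalizing constants in the mean-field equations. With these constants, no color can occupy its average share of one side. This gives the lower bound (Section 5).

3. **A Bochner inequality with exceptional colorings.** As in [19], we start from Haqi's identity [11]. Centering the gradients gains a factor of two. The resulting curvature is positive unless some vertex has few available colors or some color is globally overrepresented. When $q<d$, such colorings cannot be excluded. We show that the dynamics leaves them quickly, and charge their contribution to the sum of squares that [11, 19] discard (Section 6).

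### 1.3 Comparison to earlier work

The phases behind part 1, in which each side favors half of the colors, were identified by Galanis, Štefankovič, and Vigoda [9] on random regular bipartite graphs for even $q$. Our proof is different and also covers odd $q$ and Erdős–Rényi cuts. Part 2 shows that no other bounded-degree subgraph improves on this example. To our knowledge, the best previous guarantee for all subgraphs of a random $d$-regular graph was the worst-case condition $q\ge d+2$ [17].

Several of our tools have precedents.

- The discrete Bochner method is due to Boudou, Caputo, Dai Pra, and Posta [2]. Chen and Liu [3] applied it to colorings.
- Treating one color at a time is close in spirit to Yang's hidden hard-core models [22].
- Mizgerd [17] also controls the energy at vertices with few available colors by local recolorings. His vertices are never frozen, whereas ours can lie deep inside frozen regions.
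- Tolerating negative curvature on a small set is a classical idea in geometry [7].
- Our almost stationary measures are a version of the locally stationary distributions of Liu, Mohanty, Raghavendra, Rajaraman, and Wu [16].

## 2 Preliminaries

### 2.1 Colorings and Dirichlet forms

Let $H$ be a graph on a set $V$ of $n$ vertices, with adjacency matrix $A_H$. Let $\Omega$ be its set of proper $q$-colorings, $\mu$ the uniform measure on $\Omega$, and $\mathbb E$ the expectation under $\mu$.

For $\sigma\in\Omega$, let $A_v=A_v(\sigma)$ be the set of colors absent from the neighborhood $N(v)$, and put $a_v=|A_v|$. A *move* replaces $\sigma$ by $\sigma_{v\leftarrow c}$ for some $c\in A_v$. Write $P_v$ and $\operatorname{Var}_v$ for the expectation and variance given all colors except $\sigma_v$. Define
$$L=\sum_v a_v(I-P_v),\qquad \mathcal E_v(f)=\mathbb E[a_v\operatorname{Var}_vf]=\frac12\,\mathbb E\sum_{c\in A_v}\big(f(\sigma_{v\leftarrow c})-f(\sigma)\big)^2,$$
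and $\mathcal E(f)=\sum_v\mathcal E_v(f)=\langle f,Lf\rangle$. Since $a_v\le q$, we have $L\preceq qn(I-P_{\mathrm{GD}})$.

A *slice* is either $\Omega$ or a nonempty set of the form
$$\Omega_{v,c_0,c}=\{\sigma:\sigma_v=c_0,\ c\in A_v\},\qquad c\ne c_0.$$
On a slice, $\mathbb E'$ denotes the uniform expectation. The forms $\mathcal E'_x$ and $\mathcal E'$ are defined as above, using $\mathbb E'$ and only the moves that stay in the slice.

### 2.2 Parameters

Until Section 7 we assume $d/5\le q\le 3Kd$ and put
$$\Delta=Kd,\qquad \lambda=d^{2/3},\qquad \theta=e^{-20K}/8.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon$ and $K$, while those in $O_d(\cdot)$ may depend on $d$. We always take $n$ large in terms of $d$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $d\to\infty$.

A vertex is *poor* if $a_v\le\theta q$ and *rich* otherwise. We also use the larger set $W=W(\sigma)=\{v:a_v\le2\theta q\}$. For a vector $x$, we write $|x|$ for its Euclidean norm and $x^\pm$ for its positive and negative parts. The all-ones matrix is $J$.

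## 3 Subgraphs of sparse random graphs

**Definition 3.1 (Tame graphs).** The graph $H$ is *tame* if the following hold.

- **(T1)** $H$ is a subgraph of a graph $\Gamma$ with maximum degree at most $\Delta$ and $\|A_\Gamma-\frac dnJ\|\le\lambda$.
- **(T2)** Each vertex lies in at most one triangle, and at most $\sqrt n$ vertices lie on cycles of length at most four.
- **(T3)** Every $\sigma\in\Omega$ has $|W(\sigma)|\le d^{-1/3}n$.

**Lemma 3.2.** *In both random models, with high probability every subgraph of $G$ with maximum degree at most $\Delta$ is tame.*

*Proof.* For regular graphs, (T1) holds with $\Gamma=G$ by Friedman's theorem [8], which bounds all nontrivial eigenvalues by $2\sqrt{d-1}+1$ in absolute value.

For $G(n,d/n)$ we use [13, Theorem 1.1]. It states that with high probability, if one deletes arbitrary edges incident to any set of at most $10n/d$ vertices and obtains maximum degree $d'$, then the new adjacency matrix is within $O(\sqrt d+\sqrt{d'})$ of the expectation of $A_G$ in operator norm. With high probability at most $10n/d$ vertices have degree above $2d$. So we may let $\Gamma$ consist of $H$ and all edges of $G$ that avoid these vertices.

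Property (T2) is a standard first moment estimate.

For (T3) we use a concentration principle. Let $X$ be a graph parameter that changes by at most $2$ when an edge is added or removed. In $G(n,m)$ with $m\le dn$, and in the $d$-regular configuration model, Azuma's inequality bounds the probability of a deviation $d^{0.6}n$ by $e^{-\Omega(d^{0.2}n)}$; see [21, Theorem 2.19] for the latter model. Conditioning $G(n,d/n)$ on an edge count in $dn/2\pm n^{2/3}$ shifts the mean of $X$ by $O(n^{2/3})$. The configuration model is simple with probability bounded away from zero. Hence, for any family of at most $2q^n$ such parameters, with high probability all of them satisfy
$$X\le \mathbf E X+2d^{0.6}n. \tag{3.1}$$
Here $\mathbf E$ is the mean in $G(n,d/n)$ or in the configuration model.

Fix any map $\sigma:V\to[q]$, and let $\tilde a_v$ count the colors absent from $N_G(v)$. By convexity, $\mathbf E\tilde a_v\ge(1-o(1))qe^{-5}\ge4\theta q$. Its variance is $O(q)$. Indeed, different colors are absent independently in $G(n,d/n)$, and the neighbors are asymptotically independent and uniform in the configuration model.

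By Chebyshev's inequality, $X_\sigma=\sum_v(3\theta q-\tilde a_v)^+$ has mean $O(n)$. Apply (3.1) to all $X_\sigma$. In any subgraph we have $a_v\ge\tilde a_v$, so $\theta q|W|\le X_\sigma=O(d^{0.6}n)$. $\square$

From now on $H$ is tame. For nonnegative vectors $x,y$, (T1) gives
$$x^\top A_Hy\le\frac dn\|x\|_1\|y\|_1+\lambda|x||y|. \tag{3.2}$$
By (T3), it follows that $H[W]$ has spectral radius at most $2\lambda$, and that
$$x^\top A_Hy\le2d^{5/6}|x||y|\qquad\text{if $x$ is supported on }W. \tag{3.3}$$

The next proof follows the recoloring scheme of Anastos and Frieze [1].

**Lemma 3.3 (Irreducibility).** *The set $\Omega$ is nonempty and connected under moves.*

*Proof.* By (T2), $V$ splits into two sets that induce triangle-free graphs. Such graphs have chromatic number $O(\Delta/\log\Delta)$ [18]. So $H$ has a proper coloring with classes $I_1,\dots,I_\chi$, where $\chi\le\theta q$. We transform an arbitrary coloring into this one.

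Suppose that each color $j<i$ is used exactly on $I_j$. Choose a set $Q$ of $\lfloor\theta q\rfloor$ colors that contains $i$ and avoids $[i-1]$. While possible, move a vertex with a color in $Q$ to a color outside $Q\cup[i-1]$.

The vertices that still use $Q$ now lie in $W$, so they induce a $2\lambda$-degenerate graph. The colorings of a $k$-degenerate graph with at least $k+2$ colors are connected under moves [4]. We can therefore recolor these vertices within $Q$ so that color $i$ disappears. Then give color $i$ to $I_i$ and continue. $\square$

## 4 Mean-field equations

### 4.1 Resampling a neighborhood

Call $u$ a *seed* if $u\in W$ and $u$ has at most $q/3$ poor neighbors. The next lemma rests on the availability estimate of Dyer and Frieze [5].

**Lemma 4.1 (Seeds).** *On every slice, for every vertex $u$ and function $F$,*
$$\mathbb E'[\mathbf 1_{\{u\text{ is a seed}\}}F^2]\le e^{-\Omega(q)}\,\mathbb E'F^2+\frac4{\theta q}\sum_{x\sim u}\mathcal E'_x(F).$$

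*Proof.* Remove from $N(u)$ the vertices in a triangle with $u$ and the vertex that defines the slice. This leaves an independent set $U$, and at most three vertices were removed. Condition on all colors outside $U$. This determines which vertices of $U$ are poor, and we condition on their colors too.

If more than $q/3$ vertices of $U$ are poor, then $u$ is not a seed. Otherwise, the fixed neighbors avoid a set $Q$ of at least $q/2$ colors. The other neighbors $x$ are independent, and each has a uniform law $\pi_x$ on at least $\theta q-1\ge\theta q/2$ colors. By Jensen's inequality, the conditional mean of $a_u$ is at least
$$\sum_{c\in Q}\exp\Big(-2\sum_x\pi_x(c)\Big)\ge\frac q2e^{-4\Delta/q}\ge4\theta q.$$
By McDiarmid's inequality, $u\in W$ has conditional probability $e^{-\Omega(q)}$.

In any probability space, $\mathbb E[\mathbf 1_BF^2]\le2\mathbb P(B)\,\mathbb EF^2+2\operatorname{Var}F$. Apply this conditionally, bound the variance by the Efron–Stein inequality, and average. $\square$

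### 4.2 Almost stationary measures

Define the following functions of $\sigma$:
$$p_v(c)=\frac{\mathbf 1_{\{c\in A_v\}}}{\max\{a_v,\theta q\}},\qquad m_v(c)=\sum_{x\sim v}p_x(c),\qquad z_v=\frac1q\sum_ce^{-m_v(c)},\qquad \varphi_v(c)=\frac{e^{-m_v(c)}}{z_v}.$$
The quantities $qp_v(c)$, $m_v(c)$ and $|\log\varphi_v(c)|$ are all $O(1)$. The average of $\varphi_v(c)$ over $c$ is one. Jensen's inequality gives $z_v\ge e^{-\Delta/q}\ge\theta$.

A probability measure $\nu=F^2\mu$ is *almost stationary* if $\mathcal E(F)\le d^{-10}n$. A function on $\Omega$ is *slow* if each move changes it by $O_d(1/n)$.

**Lemma 4.2 (Mean-field equations).** *Let $\nu$ be almost stationary. All but $O(n/d^2)$ vertices $u$ have the following properties, for every color $c$.*

- *(a) The $\nu$-probability that $u$ or one of its neighbors is poor is at most $d^{-2}$.*
- *(b) $\mathbb E_\nu[t\cdot(qp_u(c)-\varphi_u(c))]=o(1)$ if $t$ is slow and $|t|\le1$. The same holds if $t=\varphi_v(c)-1$ for a neighbor $v$ of $u$.*
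- *(c) $\mathbb E_\nu[t\cdot(q\mathbf 1_{\{\sigma_u=c\}}-qp_u(c))]=o(1)$ if $t$ is slow and $|t|\le1$.*

*Proof.* The graph $H[W]$ has average degree at most $2\lambda$, so at least half of its vertices are seeds. Summing Lemma 4.1 over $u$ gives $\mathbb E_\nu|W|=O(d^{-10}n)$. By Cauchy–Schwarz, $\sum_x\sqrt{\mathcal E_x(F)}\le d^{-5}n$.

By Markov's inequality and (T2), all but $O(n/d^2)$ vertices $u$ satisfy (a), lie on no cycle of length at most four, and satisfy
$$\sum_{x\in N(u)\cup\{u\}}\sqrt{\mathcal E_x(F)}\le d^{-2}.$$
Fix such a vertex.

Draw $\sigma\sim\nu$, and obtain $\sigma'$ by resampling the independent set $N(u)$. Cauchy–Schwarz gives $\mathbb E|F^2-P_x(F^2)|\le3\sqrt{\mathcal E_x(F)}$, and each $P_x$ contracts $L^1(\mu)$. So the law of $\sigma'$ is within $O(d^{-2})$ of $\nu$ in total variation.

The resampling does not change $m_u$ or $\varphi_u$. If $u$ has no poor neighbor, then
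$$\mathbb P(c\in A_u(\sigma')\mid\sigma)=\prod_{x\sim u}(1-p_x(c))=e^{-m_u(c)}+O(1/q).$$
In this case $a_u(\sigma')$ has conditional mean $qz_u+O(1)$ and conditional variance $O(q)$. Therefore $qp_u(c)-\varphi_u(c)$, evaluated at $\sigma'$, has conditional mean $O(q^{-1/2})$. For every $t=O(1)$ it follows that
$$\big|\mathbb E_\nu[t\cdot(qp_u(c)-\varphi_u(c))]\big|=O\big(q^{-1/2}+\mathbb E_{\sigma,\sigma'}|t(\sigma)-t(\sigma')|\big).$$
This proves (b) for slow $t$.

Now let $v\sim u$. Each $x\in N(v)\setminus\{u\}$ has $v$ as its only neighbor in $N(u)$. So for $c'\notin\{\sigma_v,\sigma'_v\}$, the resampling changes $p_x(c')$ by $O(q^{-2})$. It changes $p_u(c')$ by $O(1/q)$, and hence $m_v(c')$ by $O(1/q)$.

Thus $\varphi_v(c)$ changes by $O(1/q)$ unless $c\in\{\sigma_v,\sigma'_v\}$. By (a), the event $\sigma'_v=c$ has probability $O(1/q)$. By the total variation bound, so does $\sigma_v=c$. This completes (b).

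For (c), resample only $u$. The function $q\mathbf 1_{\{\sigma_u=c\}}-qp_u(c)$ is $O(q)$, and it has conditional mean zero unless $u$ is poor. The same argument gives the error $O(q/d^2)+O_d(1/n)$. $\square$

## 5 A bottleneck below $d/2$

In this section $K=2$ and $d/5\le q\le(1/2-\varepsilon)d$. Put $\beta=d/(2q)\in[1+2\varepsilon,5/2]$.

Fix a bisection $V=V_1\cup V_2$ before drawing $G$. Obtain $\Gamma$ from $G$ by deleting all edges at vertices of degree above $2d$. Let $H$ consist of the edges of $\Gamma$ between $V_1$ and $V_2$. By the proof of Lemma 3.2, with high probability $H$ is tame with this $\Gamma$. In particular,
$$\text{the }V_1\times V_2\text{ block of }A_H-\tfrac dnJ\text{ has norm at most }\lambda. \tag{5.1}$$

The *profiles* of a coloring are the vectors $x,y\in\mathbb R^q$ given by
$$x_c=q\,\frac{|\sigma^{-1}(c)\cap V_1|}{|V_1|},\qquad y_c=q\,\frac{|\sigma^{-1}(c)\cap V_2|}{|V_2|}.$$
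Both have average one. Define
$$Z(x)=\frac1q\sum_ce^{-\beta x_c},\qquad \Psi(x)=\log Z(x)-\frac1q\sum_cx_c\log x_c.$$
By convexity, $Z(x)\ge e^{-\beta}$ whenever $x$ has average at most one.

### 5.1 The normalizing constants

Since $\beta>1$, there is a unique $s\in(0,1)$ with $(1+s)/(1-s)=e^{2\beta s}$. Put
$$r_\pm=1\pm s,\qquad \Lambda=r_+e^{\beta r_-}=r_-e^{\beta r_+},\qquad T(r)=\Lambda e^{-\beta r},$$
so that $T(r_\pm)=r_\mp$. A profile whose entries are half $r_+$ and half $r_-$ has $Z=1/\Lambda$. Its value of $\Psi$ is
$$\Psi^*=-\log\Lambda-\tfrac12(r_+\log r_++r_-\log r_-).$$

**Lemma 5.1.** *We have $T(T(1))\ne1$. Moreover, every nonnegative $x$ with average one satisfies*
$$\Psi(x)\le\Psi^*-\big(\Lambda Z(x)-1-\log(\Lambda Z(x))\big).$$

*Proof.* Let $\Phi(r)=-r\log r+(1+\log\Lambda)r+T(r)$. Then
$$\Phi'(r)=\log\frac{T(T(r))}{r},\qquad r\Phi''(r)=\beta^2rT(r)-1.$$
The function $rT(r)$ is unimodal, so $\Phi''$ has at most two zeros. The zeros of $\Phi'$ include $r_-$, $r_+$, and the fixed point $r_0\in(r_-,r_+)$ of $T$. By Rolle's theorem there are no others, and these three are simple. Since $T(1)=\sqrt{1-s^2}<1$, none of them equals $1$. This proves the first claim.

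The derivative $\Phi'$ is positive near zero, and $\Phi(r_+)=\Phi(r_-)=2+\beta r_+r_-$. So $r_\pm$ are the global maximizers of $\Phi$. The second claim now follows from the identity
$$\Psi(x)=\frac1q\sum_c\Phi(x_c)-2-2\log\Lambda-\big(\Lambda Z(x)-1-\log(\Lambda Z(x))\big)$$
and from $\Psi^*=\Phi(r_+)-2-2\log\Lambda$. $\square$

**Lemma 5.2.** *Fix $0<\delta<1/2$ and let $d$ be large. With high probability over $G$,*
$$\mu\big(|\Lambda Z(x)-1|>\delta\ \text{ or }\ |\Lambda Z(y)-1|>\delta\big)\le e^{-\Omega(\delta^2n)}.$$

*Proof.* Fix a coloring of $V_1$ with profile $x$. For $v\in V_2$, the expected number of colors absent from $N_G(v)\cap V_1$ is at most $q(Z(x)+o(1))$. Apply (3.1) to the sum over $v\in V_2$, for all colorings of $V_1$.

With high probability, passing from $G$ to $\Gamma$ deletes at most $n$ edges. So every coloring of $V_1$ satisfies $\sum_{v\in V_2}a_v\le|V_2|\,q(Z(x)+o(1))$ in $H$. It has $\prod_{v\in V_2}a_v$ proper extensions. By the AM–GM inequality, the number of proper colorings with profile $x$ is at most
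$$\exp\Big(\frac n2\big(2\log q+\Psi(x)+o(1)\big)\Big). \tag{5.2}$$

For a lower bound on $|\Omega|$, choose a vector $x^*$ with average one as follows. One entry is zero, and the others are $r_\pm+O(1/q)$ in nearly equal numbers. Color $V_1$ independently with probabilities $x_c^*/q$. Then color each $v\in V_2$ uniformly from $A_v$, which is nonempty because of the zero entry.

For $v\in V_2$, the variable $a_v\ge1$ has mean $\sum_c(1-x^*_c/q)^{\deg v}=\Omega(q)$ and variance $O(q)$. So the mean of $\log a_v$ is within $o(1)$ of the logarithm of its mean. By (5.1), all but $o(n)$ vertices have degree $(1+o(1))d/2$, and for them the mean is $q(1/\Lambda+o(1))$. The entropy of this random coloring is at most $\log|\Omega|$, so
$$\log|\Omega|\ge\frac n2\big(2\log q+\Psi^*-o(1)\big).$$

Compare this with (5.2), apply Lemma 5.1, and sum over the at most $(n+1)^q$ profiles. The argument for $y$ is the same. $\square$

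### 5.2 No color has its average share

Put $\tau=d^{-6}$ and $Y=|\sigma^{-1}(1)\cap V_1|-|V_1|/q$.

**Proposition 5.3 (Bottleneck).** *With high probability over $G$, we have $\mu(|Y|\le\tau n)\le e^{-\tau^2n}$.*

*Proof.* By Lemma 5.1 and compactness, $|T(T(1))-1|=\Omega(1)$ uniformly in $\beta$. Choose a constant $\delta$ that is much smaller, and work on the event of Lemma 5.2.

Suppose that the bound fails. Let $\nu=F^2\mu$ be the probability measure with $F>0$ and $F^2$ proportional to $e^{-\tau|Y|}$. Then $F^2\le e^{2\tau^2n-\tau|Y|}$. A move changes $Y$ by at most one, so $\mathcal E(F)\le qn\tau^2$ and $\nu$ is almost stationary. The bound on $F^2$ shows that, except with exponentially small $\nu$-probability,
$$|x_1-1|=O(q\tau),\qquad |\Lambda Z(x)-1|\le\delta,\qquad|\Lambda Z(y)-1|\le\delta. \tag{5.3}$$

Let $\bar x_c$ and $\bar y_c$ be the averages of $qp_u(c)$ over $V_1$ and $V_2$. Let $\hat x_c$ be the average of $\varphi_u(c)$ over $V_1$. We compare these quantities with the profiles.

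Let $R$ be one of the slow functions $x_c-\bar x_c$, $y_c-\bar y_c$ and $\bar x_c-\hat x_c$. Let $t$ be $R$ truncated to $[-1,1]$. Averaging Lemma 4.2(b) or (c) over one side gives $\mathbb E_\nu[tR]=o(1)$, where the exceptional vertices contribute $O(q/d^2)$. Since $tR=\min\{R^2,|R|\}$, we get $\mathbb E_\nu|R|=o(1)$.

By (5.1), for every coloring and every $c$, the average of $|m_u(c)-\beta\bar y_c|$ over $u\in V_1$ is $O(\lambda/q)$. Hence $\hat x_c=e^{-\beta\bar y_c}/Z(\bar y)+o(1)$. Combining these estimates gives
$$\mathbb E_\nu\Big|x_1-\frac{e^{-\beta y_1}}{Z(y)}\Big|=o(1).$$
The same holds with the sides exchanged.

Together with (5.3), this yields a coloring with $x_1=1+O(\delta)$, $y_1=T(x_1)+O(\delta)$ and $x_1=T(y_1)+O(\delta)$. Thus $T(T(1))=1+O(\delta)$, contradicting the choice of $\delta$. $\square$

## 6 Spectral gap above $d/2$

We return to an arbitrary tame graph.

**Theorem 6.1.** *Suppose that $H$ is tame and that*
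$$x^\top A_Hx\ge-\frac{4(1-\varepsilon)q}{n}\|x^+\|_1\|x^-\|_1-\lambda|x|^2\qquad\text{for all }x\in\mathbb R^V. \tag{6.1}$$
*If $d$ and then $n$ are large enough, then $\operatorname{gap}(L)=\Omega(q)$.*

We assume (6.1) throughout the section. We first control the two kinds of exceptional colorings and then assemble the Bochner inequality.

### 6.1 Vertices with few available colors

A poor vertex need not be a seed, because its neighbors may be poor too. We follow walks through $W$ until they reach seeds.

**Lemma 6.2 (Local escape).** *On every slice, for every vertex $v$ and function $F$,*
$$\mathbb E'[\mathbf 1_{\{v\text{ is poor}\}}F^2]\le O\big(\mathcal E'(F)/q\big)+o(1)\,\mathbb E'F^2.$$

*Proof.* Let $b_u=\min\{1,(2-a_u/(\theta q))^+\}$. This cutoff equals one at poor vertices and vanishes outside $W$. It changes only when a neighbor of $u$ moves, and then by at most $1/(\theta q)$.

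Put $w=24/q$ and $j^*=\lceil4\log n/\log d\rceil$. For a walk $P=(v_0,\dots,v_j)$ in $H$ with $v_0=v$, let $F_P=Fb_{v_0}\cdots b_{v_j}$. Summing over all such walks of length $j$, define
$$N_j=w^j\sum_P\mathbb E'F_P^2,\qquad D_j=w^j\sum_P\sum_{x\sim v_j}\mathcal E'_x(F_P).$$
Also put $N_{-1}=\mathbb E'F^2$. It suffices to bound $N_0$.

**Growth.** If $F_P\ne0$ and $v_j$ is not a seed, then $v_j$ has more than $q/3$ poor neighbors. In that case $w\sum_{x\sim v_j}b_x^2\ge8$. Lemma 4.1, applied to each $F_P$, therefore gives
$$N_{j+1}\ge4N_j-O(D_j/q). \tag{6.2}$$

**Counting walks.** Write $A_\Gamma=\frac dnJ+R$. Then
$$A_\Gamma^\ell=R^\ell+\sum_{i<\ell}A_\Gamma^i\,\tfrac dnJ\,R^{\ell-1-i}.$$
The absolute row sums of $A_\Gamma$ and $R$ are at most $2\Delta$. So the largest entry $\omega_\ell$ of $A_H^\ell$ satisfies $\omega_\ell\le\lambda^\ell+\ell(2\Delta)^\ell/n$. It follows that
$$w^j\omega_{j+1}=O(1)\quad(j\le j^*),\qquad \sum_{\ell=0}^{j^*}(2w)^\ell\omega_{\ell+2}=O(\lambda^2). \tag{6.3}$$
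For $j\le1$, the first bound uses $\omega_1\le1$ and $\omega_2\le\Delta$. The other cases use $w\lambda=o(1)$ and $w^2\lambda^3=O(1)$. The terms containing $1/n$ are negligible, because $w\Delta=O(1)$ and $C^{j^*}=O(\sqrt n)$ for any constant $C$ once $d$ is large.

**Energy.** Let $F_{P,i}=Fb_{v_0}\cdots b_{v_{i-1}}$. By telescoping, a move $\sigma\to\sigma'$ at $x$ satisfies
$$|F_P(\sigma')-F_P(\sigma)|\le|F(\sigma')-F(\sigma)|+\frac1{\theta q}\sum_{i=0}^j\mathbf 1_{\{x\sim v_i\}}|F_{P,i}(\sigma)|.$$
There are at most $q$ moves at $x$. Cauchy–Schwarz with weights $2^{j-i}$ gives
$$\mathcal E'_x(F_P)\le2\mathcal E'_x(F)+O(1/q)\sum_{i=0}^j2^{j-i}\mathbf 1_{\{x\sim v_i\}}\mathbb E'F_{P,i}^2.$$

Sum this over $P$ and $x\sim v_j$. Given $v_0,\dots,v_{i-1}$, there are at most $\Delta$ choices of $v_i$. If $x\sim v_i$, then $(v_i,\dots,v_j,x,v_i)$ is a closed walk of length $j-i+2$. By (6.3),
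$$D_j\le O(\mathcal E'(F))+O(\lambda^2/q)\max_{-1\le i<j}N_i\qquad(j\le j^*).$$

**Conclusion.** Substituting into (6.2), we obtain a constant $C$ with
$$N_{j+1}\ge4N_j-C\mathcal E'(F)/q-Cd^{-2/3}\max_{-1\le i<j}N_i.$$
Suppose that $N_0>C\mathcal E'(F)/q+Cd^{-2/3}N_{-1}$. By induction, $N_{j+1}\ge2N_j$ for $0\le j<j^*$.

On the other hand, at most $\sqrt n(2\lambda)^j$ walks of length $j$ from $v$ stay in $W$. Since $2w\lambda\le d^{-1/4}$,
$$N_{j^*}\le\sqrt n\,(2w\lambda)^{j^*}N_0<N_0.$$
This is a contradiction. $\square$

### 6.2 Overrepresented colors

The constant $4$ in the next inequality allows us to reach $d/2$.

**Lemma 6.3.** *Every positive random variable $X$ taking finitely many values satisfies*
$$\mathbb E[(X-1)\log X]\ge4\,\mathbb E(X-1)^+\;\mathbb E(X-1)^-.$$

*Proof.* Write $e_\pm=\mathbb E(X-1)^\pm$. We may assume $e_+e_->0$. Choose $u>0$ such that $C:=2\cosh u-2$ equals $4e_+e_-$. The function $(r-1)\log r$ is convex, and its tangents at $e^u$ and $e^{-u}$ give
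$$(r-1)\log r\ge k_+(r-1)^++k_-(r-1)^--C,$$
where $k_+=u+1-e^{-u}$ and $k_-=u+e^u-1$.

Comparing power series shows $u^2+2u\sinh u\ge6(\cosh u-1)$. Hence $k_+k_-=u^2+2u\sinh u+C\ge4C$. Taking expectations gives
$$\mathbb E[(X-1)\log X]\ge2\sqrt{k_+k_-e_+e_-}-C\ge C.\qquad\square$$

Let $M_c=\frac qn\sum_vp_v(c)$, and let $\mathcal B$ be the event that $M_c>1+\varepsilon$ for some color $c$.

**Lemma 6.4 (Global escape).** *Every function $F$ on $\Omega$ satisfies*
$$\mathbb E[\mathbf 1_{\mathcal B}F^2]\le O_d(1/n)\big(\mathcal E(F)+\mathbb EF^2\big).$$

*Proof.* We first show that every almost stationary $\nu$ satisfies
$$\mathbb E_\nu M_c=1+o(1)\qquad\text{for each }c. \tag{6.4}$$

Write $\langle\cdot\rangle$ for the average over $\sigma\sim\nu$ and a uniform vertex $v$. Put $\xi_v(c)=\varphi_v(c)-1$ and $\ell_v=-\log z_v-\deg(v)/q$. Summing Lemma 4.2(b) over ordered edges gives
$$\langle\xi(c)m(c)\rangle=\Big\langle\xi(c)\frac{\deg}{q}\Big\rangle+\frac1{qn}\mathbb E_\nu[\xi(c)^\top A_H\xi(c)]+o(1).$$

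Bound the quadratic form by (6.1), and apply Lemma 6.3 to $\varphi_v(c)$ for each fixed $\sigma$. The quadratic term is then at least $-(1-\varepsilon)\langle\xi(c)\log\varphi(c)\rangle-o(1)$. Since $m_v(c)=-\log\varphi_v(c)-\log z_v$, we get
$$\varepsilon\langle\xi(c)\log\varphi(c)\rangle\le\langle\xi(c)\,\ell\rangle+o(1). \tag{6.5}$$

Average (6.5) over $c$. The first term on the right vanishes, because $\sum_c\xi_v(c)=0$. As $|\log\varphi|=O(1)$, the quantities $\xi\log\varphi$, $\xi^2$ and $(\log\varphi)^2$ are within constant factors of one another. Hence $\frac1q\sum_c\langle|\log\varphi(c)|\rangle=o(1)$.

If $v$ has no poor neighbor, then $\sum_cm_v(c)=\deg v$, and so $\ell_v=\frac1q\sum_c\log\varphi_v(c)$. Lemma 4.2(a) now gives $\langle|\ell|\rangle=o(1)$. Returning to (6.5), we obtain $\langle|\xi(c)|\rangle=o(1)$ for each individual $c$. Lemma 4.2(b) with $t=1$ proves (6.4).

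Let $\chi_c$ be the piecewise linear function of $M_c$ that is zero below $1+\varepsilon/2$ and one above $1+\varepsilon$. If $F\chi_c\ne0$, then by (6.4) the probability measure proportional to $(F\chi_c)^2\mu$ is not almost stationary. Since $\chi_c$ is slow,
$$\mathbb E(F\chi_c)^2\le\frac{d^{10}}n\,\mathcal E(F\chi_c)\le O_d(1/n)\big(\mathcal E(F)+\mathbb EF^2\big).$$
Sum over $c$. $\square$

### 6.3 Centering the gradients

Fix a function $f$ on $\Omega$. For $c\in A_v$, define
$$g_{v,c}=f(\sigma_{v\leftarrow c})-f(\sigma),\qquad h_{v,c}=f(\sigma_{v\leftarrow c})-P_vf(\sigma),$$
and set both to zero for $c\notin A_v$. We write $g_v,h_v\in\mathbb R^q$ for the vectors at a fixed vertex, and $g^c,h^c\in\mathbb R^V$ for the vectors at a fixed color.

With $k_v=f-P_vf=-a_v^{-1}\sum_cg_{v,c}$, we have $g_v=h_v-k_v\mathbf 1_{A_v}$. Also $|h_v|\le|g_v|$ and $P_v|g_v|^2=2|h_v|^2$, so $\mathcal E_v(f)=\mathbb E|h_v|^2$.

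For $u\ne v$, call the moves $b\in A_u$ and $c\in A_v$ *compatible* unless $u\sim v$ and $b=c$. For compatible moves put
$$s_{ub,vc}=g_{v,c}(\sigma_{u\leftarrow b})-g_{v,c}(\sigma),$$
and put $s_{ub,vc}=0$ in all other cases. Define
$$\mathcal S_{uv}=\mathbb E\sum_{b,c}s_{ub,vc}^2,\qquad \mathcal S=\frac14\sum_{(u,v):\,u\ne v}\mathcal S_{uv}.$$
Haqi's identity [11, Lemma 4], which holds on every graph, reads
$$\|Lf\|^2=\mathbb E\sum_va_v|h_v|^2+\mathcal S+\mathbb E\sum_c(g^c)^\top A_Hg^c. \tag{6.6}$$

The vectors $h$ carry half the energy of the vectors $g$. We may replace $g$ by $h$ in the last term at a small cost.

**Lemma 6.5 (Centering).** *We have*
$$\mathbb E\sum_c(g^c)^\top A_Hg^c\ge\mathbb E\sum_c(h^c)^\top A_Hh^c-\tfrac12\mathcal S-o(q)\,\mathcal E(f).$$

*Proof.* We must bound the sum of $\mathbb E[g_u\cdot g_v-h_u\cdot h_v]$ over ordered edges $(u,v)$.

Let $R_{uv}$ be the event that each of $N(u)\setminus\{v\}$ and $N(v)\setminus\{u\}$ misses at least $\theta q+1$ colors. This event does not depend on $\sigma_u$ or $\sigma_v$, and it implies $a_u,a_v\ge\theta q$.

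Outside $R_{uv}$, one endpoint lies in $W$, and the summand is at most $2|g_u||g_v|$ in absolute value. By (3.3), these terms contribute $o(q)\mathcal E(f)$ in total.

On $R_{uv}$ we use the identity
$$g_u\cdot g_v-h_u\cdot h_v=-k_v\sum_{c\in A_v}g_{u,c}-k_u\sum_c\Big(\mathbf 1_{\{c\in A_u\}}-\frac{|A_u\cap A_v|}{a_v}\Big)g_{v,c}.$$
Up to exchanging $u$ and $v$, each term has the form $k_uX$ with $X=\sum_c\alpha_cg_{v,c}$. Here $|\alpha_c|\le1$, and a move at $u$ changes $\alpha_c$ by $O(1/q)$.

A move $\sigma'=\sigma_{u\leftarrow b}$ affects the availability at $v$ only for the colors $b$ and $\sigma_u$. Therefore
$$(X(\sigma')-X(\sigma))^2=O\Big(q\sum_cs_{ub,vc}^2+g_{v,b}(\sigma)^2+g_{v,\sigma_u}(\sigma')^2+\frac{|g_v(\sigma)|^2}q\Big).$$
Sum over $b\in A_u$, divide by $2a_u$, and integrate over $R_{uv}$. The two middle terms have equal integrals, by reversing the move. We obtain
$$\mathbb E[\mathbf 1_{R_{uv}}\operatorname{Var}_uX]=O\big(\mathcal S_{uv}+\mathcal E_v(f)/q\big).$$

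Moreover, $P_uk_u=0$ and $\mathbb E[\mathbf 1_{R_{uv}}k_u^2]=O(\mathcal E_u(f)/q)$. The Cauchy–Schwarz and AM–GM inequalities give
$$\big|\mathbb E[\mathbf 1_{R_{uv}}k_uX]\big|\le\frac{\mathcal S_{uv}}{16}+O\Big(\frac{\mathcal E_u(f)+\mathcal E_v(f)}q\Big).$$
There are two such terms for each ordered edge. Their sum is at most $\mathcal S/2+O(\mathcal E(f))$. $\square$

### 6.4 Assembling the Bochner inequality

*Proof of Theorem 6.1.* Fix $\sigma$ and $c$, and let $\tilde h$ be the restriction of $h^c$ to the rich vertices. By (3.3), replacing $h^c$ by $\tilde h$ changes the quadratic form of $A_H$ by $o(q)|h^c|^2$.

The vector $\tilde h$ is supported where $c$ is available. By Cauchy–Schwarz,
$$4\|\tilde h^+\|_1\|\tilde h^-\|_1\le\|\tilde h\|_1^2\le\frac{nM_c}q\sum_va_v\tilde h_v^2.$$
Hence (6.1) gives
$$\sum_va_vh_{v,c}^2+(h^c)^\top A_Hh^c\ge\big(1-(1-\varepsilon)M_c\big)\sum_va_v\tilde h_v^2-o(q)|h^c|^2.$$
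Outside $\mathcal B$, the coefficient on the right is at least $\varepsilon^2$. On $\mathcal B$, we bound the left side below by $-\Delta|h^c|^2$.

Write $\mathcal E(f)=\mathcal E_{\mathrm{rich}}+\mathcal E_{\mathrm{poor}}$, where $\mathcal E_{\mathrm{rich}}=\mathbb E\sum_{v\text{ rich}}|h_v|^2$. By (6.6) and Lemma 6.5,
$$\|Lf\|^2\ge\varepsilon^2\theta q\,\mathcal E_{\mathrm{rich}}+\tfrac12\mathcal S-o(q)\mathcal E(f)-O(q)\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_v|g_v|^2\Big]. \tag{6.7}$$

We now view $\mathcal S$ as the Dirichlet energy of the gradients. The moves at vertices $u\ne v$ that stay in the slice $\Omega_{v,c_0,c}$ are exactly those compatible with recoloring $v$ to $c$. Thus
$$\sum_{v,c_0,c}\mu(\Omega_{v,c_0,c})\,\mathcal E'(g_{v,c})=2\mathcal S,\qquad\sum_{v,c_0,c}\mu(\Omega_{v,c_0,c})\,\mathbb E'g_{v,c}^2=2\mathcal E(f).$$
Applying Lemma 6.2 to $g_{v,c}$ on each slice gives $\mathcal E_{\mathrm{poor}}\le O(\mathcal S/q)+o(1)\mathcal E(f)$. Consequently,
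$$\varepsilon^2\theta q\,\mathcal E_{\mathrm{rich}}+\tfrac14\mathcal S\ge\Omega(q)\,\mathcal E(f). \tag{6.8}$$

Next let $F$ equal $g_{v,c}$ on $\Omega_{v,c_0,c}$ and zero elsewhere. From each coloring in the slice, at most $q+\Delta$ moves leave it. So
$$\mathcal E(F)\le\mu(\Omega_{v,c_0,c})\,\mathcal E'(g_{v,c})+(q+\Delta)\,\mathbb EF^2.$$
Apply Lemma 6.4 to each such $F$ and sum. This bounds the last term of (6.7) by $O_d(1/n)(\mathcal S+\mathcal E(f))$.

Together with (6.8), we obtain $\|Lf\|^2\ge\Omega(q)\mathcal E(f)$ for every $f$. So every nonzero eigenvalue of $L$ is $\Omega(q)$. By Lemma 3.3, the kernel of $L$ consists of the constants. $\square$

## 7 Proof of the main theorem

For fixed $d$, only finitely many integers $q$ satisfy $q\le3Kd$. We may therefore intersect the high-probability events above over all of them.

**Part 1.** First let $q\ge d/5$, and take $H$ from Section 5. Glauber dynamics on $H$ is irreducible by Lemma 3.3.

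In every coloring, some color occupies at least its average share of $V_1$, and some color occupies at most that share. By symmetry of the colors, $\mu(Y\ge0)\ge1/q$ and $\mu(Y\le0)\ge1/q$. By Proposition 5.3, each of the sets $\{Y>\tau n\}$ and $\{Y<-\tau n\}$ has measure at least $1/(2q)$. One of them has measure at most $1/2$.

A chain that recolors at most $\tau n$ vertices per step can leave this set only by entering $\{|Y|\le\tau n\}$. The bottleneck ratio of the set is therefore at most $2qe^{-\tau^2n}$. The mixing time is at least one quarter of the reciprocal of this ratio [14, Chapter 7], which exceeds $\exp(n/d^{13})$ for large $n$.

If $q<d/5$, apply this argument to a random subgraph of degree $d'=4q$. The graph $G(n,d/n)$ contains $G(n,d'/n)$ under the usual coupling. A random $d$-regular graph is contiguous to the union of independent random regular graphs of degrees $d'$ and $d-d'$, conditioned on being edge-disjoint [21, Section 4]. The conditioning event has probability bounded away from zero. Since $d'\le d$, the bounds for $d'$ imply those stated for $d$.

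**Part 2.** If $q>3Kd$, the standard coupling [12] contracts Hamming distance by the factor $1-1/(2n)$, so the gap is at least $1/(2n)$.

Otherwise $H$ is tame by Lemma 3.2. By (3.2),
$$x^\top A_Hx\ge-2(x^+)^\top A_Hx^-\ge-\frac{2d}n\|x^+\|_1\|x^-\|_1-\lambda|x|^2.$$
Since $q\ge(1/2+\varepsilon)d$, we have $2d\le4(1-\varepsilon)q$, so (6.1) holds. Theorem 6.1 and $L\preceq qn(I-P_{\mathrm{GD}})$ give the gap $\kappa/n$. The mixing bound follows because $P_{\mathrm{GD}}$ is positive semidefinite and $|\Omega|\le q^n$. $\square$

Finally, let $H=G$ be the random regular graph itself. Then (T1) holds with $\Gamma=H$, so $x^\top A_Hx\ge-\lambda|x|^2$ and (6.1) holds for every $q$. This proves the statement for $q\ge d/5$ made after Theorem 1.1.
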